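# Learning on Manifolds at Fixed Depth: Uniform Controllability Theorems for Neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The states of mechanical systems often lie on manifolds, and their actuators often span only a few tangent directions. Neural ODEs built from bracket generating vector fields respect both constraints and approximate every diffeomorphism isotopic to the identity, but the known constructions use a depth that depends on the target. We show that this dependence can be removed. On a closed manifold of dimension $n=3$ or $n\ge5$, every such diffeomorphism is exactly a product of $K$ flows of time-independent feedback laws, where $K$ is independent of the target and of the vector fields. For odd $n$, it depends only on $n$. This is a uniform version of a theorem of Agrachev and Caponigro, and it makes manifold-constrained neural ODEs with $K$ wide layers universal. For $n\ge5$ we also determine when a fixed depth suffices with only one vector field active in each layer. This happens if and only if a finite-dimensional endpoint map can trace every path on the manifold. The condition holds for Killing fields, including the rotation generators of robotics, and it can fail for fully actuated systems.

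## 1. Introduction

Learned models of robots and spacecraft should keep the state on the configuration manifold. Elamvazhuthi, Zhang, Oymak and Pasqualetti [6] enforce this by letting neural networks act as feedback laws in a control-affine system. They prove that, under the bracket generating condition, the resulting flows approximate every diffeomorphism isotopic to the identity. Their theorem does not bound the number of layers. Since an architecture is chosen before the target is known, one would like to know whether some fixed depth suffices when the layers may be wide.

Their result rests on a theorem of Agrachev and Caponigro [1], which writes each such diffeomorphism as a finite product of feedback flows. The number of factors is bounded there only near the identity, and the bound depends on the vector fields. Quantitative results for neural ODEs, such as [4, 5], give costs that depend on the target. For *unconstrained* vector fields, a uniform bound follows from the work of Burago, Ivanov and Polterovich [3] and Tsuboi [19], and Rouhvarzi and Kratsios [13] obtain one for neural ODEs on a cube. The deduction from [3, 19] uses the fact that a conjugate of a flow is a flow. It is not available for a control system, because conjugation does not preserve the admissible directions. For coupling layers, which act along coordinate directions, see the universality theorem of [17] and the depth bound for linear maps in [10].

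In this paper we prove a uniform bound for all bracket generating systems on closed manifolds of dimension three or at least five (Theorem 5). It does not depend on the number of vector fields or on the length of the brackets needed, and the fundamental group is arbitrary. We then consider layers that use one vector field each. Here a uniform bound can fail, and in dimension at least five we give a necessary and sufficient condition for it (Theorem 6). Both results come from one reduction: a system can reach all diffeomorphisms with boundedly many layers if it can shrink every embedded arc with boundedly many layers.

Several tools are borrowed. Lemma 8 is the commutator argument of [3]. Lemma 12 is in the spirit of Vaserstein's factorization of matrix-valued functions [20], and Proposition 13 adapts Alexander's braiding of knots [2]. Lemma 16 uses ideas from Sontag's work on nonsingular controls and generic experiments [15]. Lemma 17 is modeled on the approximation of curves by Legendrian curves.

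## 2. Notation

Let $\mathcal M\subset\mathbb R^d$ be a compact connected manifold of dimension $n$, without boundary. Smooth means $C^\infty$, and products of maps are compositions. The time-one map of a vector field $f$ is $e^f$, which we call a *flow*. The group of smooth diffeomorphisms isotopic to the identity is $\mathrm{Diff}_0(\mathcal M)$. For an open set $U$, the group $\mathrm{Diff}_c(U)$ consists of the diffeomorphisms joined to the identity by an isotopy supported in a compact subset of $U$. For $1\le p\le n$, the subgroup $G_p\subset \mathrm{Diff}_c(\mathbb R^n)$ is obtained from isotopies that change only the first $p$ coordinates.

A *path* is a continuous map defined on $[0,1]$. An *arc* is a smooth embedding of $[0,1]$, or its image. A diffeomorphism of $\mathcal M$ is *$\lambda$-local* if it is a finite product of maps $h_j\in\mathrm{Diff}_c(B_j)$, where the $B_j$ are pairwise disjoint open sets of diameter less than $\lambda$.

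A family of vector fields is *bracket generating* if its members and their iterated brackets span every tangent space. It is *transitive* if any two points are joined by finitely many of its integral curves, traversed in either direction. We use transversality and isotopy extension as in [9].

## 3. Problem Formulation

Given vector fields $g_1,\dots,g_m$, consider the system
$$
\dot x=\sum_{i=1}^m u_i(t,x)\,g_i(x). \tag{1}
$$
A vector field is *horizontal* if it equals $\sum_i u_ig_i$ with $u_i\in C^\infty(\mathcal M)$. An arc $\beta$ is *horizontal* if $\dot\beta=\sum_i u_i(t)g_i(\beta)$ with smooth $u_i$.

For an activation function $\sigma$, let $\mathcal F$ be the set of finite sums $\sum_l a_l\sigma(w_l^Tx+b_l)$. A *network of depth $K$* is the time-one map of (1) when $u_i(t,\cdot)\in\mathcal F$ is constant in $t$ on each of $K$ intervals. Equivalently, it is a map
$$
e^{f_K}\cdots e^{f_1},\qquad f_j=\sum_i u_{ij}g_i,\quad u_{ij}\in\mathcal F. \tag{2}
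$$
A *schedule* is a sequence $(i_1,\dots,i_K)$ in $\{1,\dots,m\}$. The networks *following* it are the maps
$$
e^{u_Kg_{i_K}}\cdots e^{u_1g_{i_1}},\qquad u_j\in\mathcal F. \tag{3}
$$
A class of networks is *universal* if every element of $\mathrm{Diff}_0(\mathcal M)$ is a uniform limit of its members.

**Problem 1.** Is there a depth $K$ for which the networks (2) are universal? Is there a schedule for which the networks (3) are universal?

The following assumptions are in force throughout.

**Assumption 2.** The fields $g_i$ are smooth, tangent to $\mathcal M$, and bracket generating.

**Assumption 3.** The function $\sigma$ is Lipschitz and is not a polynomial.

By [11], Assumption 3 makes $\mathcal F$ dense in $C(\mathcal M)$. It covers the sigmoid and the ReLU.

## 4. Analysis

We first state the published results that we use.

**Theorem 4.**

1. (Chow–Rashevskii; Sussmann [16].) A bracket generating family is transitive on every connected open set. For a transitive family and points $p,q$, there are members $Y_1,\dots,Y_k$ and $\bar\tau\in\mathbb R^k$ such that $\tau\mapsto e^{\tau_kY_k}\cdots e^{\tau_1Y_1}p$ sends $\bar\tau$ to $q$ and is a submersion there.
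2. (Thurston [18]; Rybicki [14].) Every element of $G_p$ is a product of commutators of elements of $G_p$.
3. (Tsuboi [19].) If $n=3$ or $n\ge5$, there is an integer $\nu(\mathcal M)$ with the following property. For every $F\ne\mathrm{id}$ in $\mathrm{Diff}_0(\mathcal M)$, each element of this group is a product of at most $\nu(\mathcal M)$ conjugates of $F^{\pm1}$. For odd $n$, it can be chosen to depend only on $n$.

The idea of the proofs is as follows. By Theorem 4(3), it suffices to realize a map that slides points along a family of curves, which may be very long and tangled. We cut this map into boundedly many slides, each supported in disjoint narrow tubes. Local diffeomorphisms squeeze these tubes arbitrarily close to their cores, and they have bounded cost because their pieces run in parallel. What remains is supported near one arc. If that arc can be shrunk at bounded cost, the remainder becomes local as well. Proposition 15 makes this precise.

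**Theorem 5.** For every $n\ge3$ there is an integer $C_n$, depending only on $n$, such that the following holds.

1. If $B\subset\mathcal M$ is open and diffeomorphic to $\mathbb R^n$, every element of $\mathrm{Diff}_c(B)$ is a product of at most $C_n$ flows of horizontal fields.
2. Suppose $n\neq4$ and put $K=C_n\nu(\mathcal M)$. Every $\Psi\in\mathrm{Diff}_0(\mathcal M)$ can be written as
$$\Psi=e^{f_K}\cdots e^{f_1}$$
with horizontal fields $f_j$, and the networks of depth $K$ are universal.

*Proof.* By Lemma 16, there are horizontal fields $f_k,f_k'$ such that the $2n$ fields $X_k=(e^{-f_k})_*f_k'$ span every tangent space. For $a\in C^\infty(\mathcal M)$,
$$
e^{aX_k}=e^{-f_k}\,e^{(a\circ e^{-f_k})f'_k}\,e^{f_k}.
$$
Proposition 14 therefore gives $\lambda>0$ such that each $\lambda$-local diffeomorphism is a product of horizontal flows whose number is bounded in terms of $n$.

Let $\gamma$ be an arc. By Lemma 17, six $\lambda$-local diffeomorphisms carry it onto a horizontal arc $\beta$, with controls $u_i(t)$. Choose $v_i\in C^\infty(\mathcal M)$ with $v_i(\beta(t))=-t\,u_i(t)$, and set $f=\sum_i v_ig_i$. Then $e^{Tf}\beta(t)=\beta(e^{-T}t)$, so one more flow makes the diameter of the arc less than $\lambda$. Proposition 15 now gives both exact factorizations.

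Finally, approximate the coefficients of each $f_j$ uniformly by elements of $\mathcal F$. The flows converge uniformly by Gronwall's inequality, which uses only the Lipschitz constant of $f_j$. So do their products. ∎

For the second question in Problem 1, fix $x_0\in\mathcal M$. The *endpoint map* of a schedule $(i_1,\dots,i_k)$ is
$$
E:\mathbb R^k\to\mathcal M,\qquad E(\tau)=e^{\tau_kg_{i_k}}\cdots e^{\tau_1g_{i_1}}x_0 .
$$
It is the analogue of the forward kinematics of an arm with $k$ joints. We say that the schedule *traces* a path $\gamma$ in $\mathcal M$ if $\gamma=E\circ\tau$ for some path $\tau$ in $\mathbb R^k$. The initial value $\tau(0)$ is free.

**Theorem 6.** Let $n\ge5$. The following are equivalent.

- (a) There is a schedule such that every $\Psi\in\mathrm{Diff}_0(\mathcal M)$ equals $e^{u_Kg_{i_K}}\cdots e^{u_1g_{i_1}}$ for some $u_j\in C^\infty(\mathcal M)$.
- (b) There is a schedule whose networks are universal.
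- (c) There is a schedule that traces every path in $\mathcal M$.

*Proof.* The partial derivatives of the map in Theorem 4(1) have the form $(P_*g_i)(q)$, where $P$ is a product of flows $e^{\tau g_j}$. By compactness, finitely many fields $X_1,\dots,X_N$ of the form $P_*g_i$ span every tangent space. Note that $e^{aP_*g_i}=Pe^{(a\circ P)g_i}P^{-1}$.

The map $s\mapsto e^{s_NX_N}\cdots e^{s_1X_1}y$ is a submersion at $s=0$. Restrict it to the orthogonal complement of the kernel of its derivative, and apply the inverse function theorem with parameter $y$. This gives $\epsilon_0>0$ and a fixed schedule $S_0$ that steers $y$ to $y'$ whenever $|y-y'|<\epsilon_0$, with durations continuous in $(y,y')$.

*(a) implies (b).* Use density and Gronwall's inequality as in Theorem 5.

*(b) implies (c).* Let $S$ be a universal schedule, and fix an arc $\alpha$ that stays within distance less than $\epsilon_0$ of $x_0$. Any path $\gamma$ is a uniform limit of arcs, and every arc is $\Psi\circ\alpha$ for some $\Psi\in\mathrm{Diff}_0(\mathcal M)$. Hence some network $\Theta$ following $S$ satisfies $|\Theta\circ\alpha-\gamma|<\epsilon_0$. Each layer has the form
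$$
e^{ug_i}y=e^{\tau(y)g_i}y,\qquad \tau(y)=\int_0^1u(e^{sug_i}y)\,ds, \tag{4}
$$
where the right side of the first equation follows $g_i$ for the time $\tau(y)$. This time is continuous in $y$. So the concatenation $S_0,S,S_0$ traces $\gamma$, passing from $x_0$ to $\alpha(t)$, then to $\Theta\alpha(t)$, and then to $\gamma(t)$.

*(c) implies (a).* Measure length by the number of factors $e^{ug_i}$ with smooth $u$. By Proposition 14, there is $\lambda>0$ such that $\lambda$-local diffeomorphisms have bounded length. Let $\gamma=E\circ\tau$ be an arc. Apply Lemma 18 successively to the fields $g_{i_k},\dots,g_{i_1}$ and the times $-\tau_k,\dots,-\tau_1$. With small enough errors, the resulting arc is as close to the constant path $x_0$ as we wish. This uses $k$ flows and $2k$ local diffeomorphisms, whatever $\gamma$ is.

By Proposition 15, length is bounded on $\mathrm{Diff}_0(\mathcal M)$, say by $L$. Repeating $(1,\dots,m)$ a total of $L$ times gives the required schedule, with zero feedback in the unused positions. ∎

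**Corollary 7.** Let $n\ge5$. The conditions of Theorem 6 hold if $\pi_1(\mathcal M)$ is finite. They also hold, for any fundamental group, if the $g_i$ are Killing fields of a Riemannian metric.

*Proof.* We verify (c). In the first case, apply Lemma 10 and use $S_0$ once for each step of the resulting chain of paths.

In the second case, the $g_i$ generate a subalgebra of the Lie algebra of a compact group. Its simply connected group is $G=\mathbb R^a\times H$, with $H$ compact and simply connected. The group $G$ acts transitively on $\mathcal M$, and $e^{\tau g_i}$ is the action of $\exp(\tau B_i)$, where the $B_i$ generate the Lie algebra.

The orbit map $G\to\mathcal M$ is a fiber bundle, so any path lifts to $G$. The projections of the $B_i$ span $\mathbb R^a$. The lift can therefore be written as
$$\exp(\tau_m(t)B_m)\cdots\exp(\tau_1(t)B_1)\,h(t),$$
with $\tau$ continuous and $h$ a path in $H$. By Lemma 10, $h$ is a product of boundedly many paths in a prescribed neighborhood of the identity. Theorem 4(1), applied to the right-invariant fields on $G$ with $p=q=1$, gives one schedule that traces all paths in some such neighborhood. ∎

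## 5. Examples

**Example 1: Multibody systems.** Let $\mathcal M=SO(3)^a\times(\mathbb S^2)^b\times(\mathbb S^1)^c$ have dimension at least five. Let $g_i(x)=B_ix$ be bracket generating, with skew-symmetric $B_i$. These are Killing fields. By Corollary 7 and (4), there is one schedule such that every $\Psi\in\mathrm{Diff}_0(\mathcal M)$ is computed exactly by the recursion
$$
x^{(j)}=\exp\big(\tau_j(x^{(j-1)})B_{i_j}\big)\,x^{(j-1)},\qquad j=1,\dots,K,
$$
with suitable smooth functions $\tau_j$. This is the geometric Euler ResNet of [6] with one generator per layer. Taking $\tau_j\in\mathcal F$ makes it universal at fixed depth.

**Example 2: Full actuation is not sufficient.** On the torus $(\mathbb R/2\pi\mathbb Z)^n$ with $n\ge5$, take the fields $\sin x_j\,\partial_j$ and $\cos x_j\,\partial_j$. They span every tangent space. As in [12], we measure displacement in the universal cover. Each lifted flow moves points by at most $\pi$, so a path traced by a schedule of length $k$ has a lift of diameter at most $2\pi k$. Thus (c) fails and no schedule is universal. The fields $\partial_j$ span the same directions and do have a universal schedule.

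**Example 3: The sphere.** Take the fields of [6, Example 1], which rotate $\mathbb S^2$ about two coordinate axes. Condition (c) holds by the proof of Corollary 7, but (b) fails.

To see this, mark four points. Consider the isotopy classes of simple closed curves that split them into two pairs, and join two classes if they have representatives meeting at most twice. This is the Farey graph, which has infinite diameter [7]. Any two round circles have distance at most one. Fix such a circle $c$ and a depth $K$. Choose $\Psi\in\mathrm{Diff}_0(\mathbb S^2)$ permuting the marked points, with $\mathrm{dist}(c,\Psi c)>K+1$.

Suppose that a network $\Theta$ of the form (3) is very close to $\Psi$. Move the marked points slightly so that, after every layer and at the start, their heights along each axis are distinct. Layer $j$ then preserves a round circle $c_j$ that splits the current points into two pairs. Comparing $c,c_1,\dots,c_K,c$ in turn gives $\mathrm{dist}(c,\Theta c)\le K+1$ relative to the final points. But $\Theta c$ is homotopic to $\Psi c$ outside four small discs, each containing one original and one final marked point. This is a contradiction.

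**Discussion.** Example 2 shows that, when only one field acts at a time, the answer depends on the individual fields and not only on their span. Example 3 shows that Theorem 6 needs a restriction on the dimension. When the fields may act together, Theorem 5 also covers three-dimensional systems, such as a rigid body on $SO(3)$ with two controlled angular velocities.

## 6. Conclusion

We showed that bracket generating neural ODEs on closed manifolds of dimension three or at least five are universal at a depth independent of the target, the accuracy and the vector fields. In dimension at least five, we also characterized the systems that have a universal schedule. Our arguments give no bounds on widths or weights, and we have not optimized $C_n$. Theorem 5(2) does not cover dimensions two and four, and we do not settle the analogue of Theorem 6 in dimensions three and four.

## Appendix A. Supplementary results

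Below, $C$ denotes constants that depend only on $n$. We often use the fact that $\Phi h\Phi^{-1}$ depends only on the restriction of $\Phi$ to the support of $h$.

An *$i$-move* is a compactly supported diffeomorphism of $\mathbb R^n$ that changes only $x_i$. Linear interpolation joins it to the identity through $i$-moves, without enlarging the support. For an open box $Q$, let $\|h\|_Q$ be the least number of moves compactly supported in $Q$ whose product is $h$. We omit $Q$ when $Q=\mathbb R^n$. Four elementary properties will be needed.

- **(M1)** A coordinatewise diffeomorphism between boxes conjugates moves to moves. For disjoint boxes $Q_j$, we have $\|\prod_j h_j\|\le n\max_j\|h_j\|_{Q_j}$. Indeed, pad the factorizations so that their directions cycle through $1,\dots,n$, and run them simultaneously.
- **(M2)** If $h$ is compactly supported in $Q$ and $|Dh-I|<1/2$, then $\|h\|_Q\le n$. Indeed, the maps $(h^1,\dots,h^j,x_{j+1},\dots,x_n)$ are diffeomorphisms, and consecutive ones differ by a move. In particular, a small smooth perturbation of finitely many disjoint arcs costs at most $n$ moves.
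- **(M3)** Suppose an isotopy of embeddings of a compact box or compact 1-manifold changes only certain coordinates. Extending its velocity gives an ambient isotopy that changes only those coordinates and is supported near its track. If only one coordinate changes, the result is a move.
- **(M4)** For a fixed embedding $\varphi$ of a compact box $\overline Q$ in $\mathbb R^n$, we have $\|\varphi h\varphi^{-1}\|\le\|h\|_Q+C_\varphi$, with $C_\varphi$ depending on $\varphi$. Indeed, up to a coordinate reflection, $\varphi$ extends to an element of $G_n$, and that element has finite norm by (M2).

### A.1. Three decompositions

**Lemma 8.** Every $h\in G_p$ is a product of six maps $\Phi e^{a\partial_1}\Phi^{-1}$, with $\Phi\in G_p$ and $a\in C_c^\infty(\mathbb R^n)$. In particular, every $1$-move is a product of six flows $e^{a\partial_1}$.

*Proof.* Write $[a,b]=aba^{-1}b^{-1}$. By Theorem 4(2), $h=c_1\cdots c_k$ with $c_j=[a_j,b_j]$, where all $a_j,b_j$ are supported in one ball $D$. Choose a flow $F$ along $\partial_1$, with compact support, such that $D,F(D),\dots,F^k(D)$ are disjoint. Write $b^{(j)}=F^jbF^{-j}$ and put
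$$
A=\prod_{j=1}^k a_j^{(j)},\qquad B=\prod_{j=1}^k b_j^{(j)},\qquad P=\prod_{j=0}^{k-1}(c_{j+1}\cdots c_k)^{(j)}.
$$
Checking on each $F^j(D)$ gives $h=[P,F][A,B]$. Choose a second such flow $F'$ that displaces a ball containing the supports of $A$ and $B$. Then $[A,B]=[[A,F'],B]$. So $h$ is a product of two conjugates of $F^{\pm1}$ and four of $F'^{\pm1}$. Finally, conjugation by $G_1$ preserves the class of flows along $\partial_1$. ∎

Call a move *$\delta$-fine* if it is a product of $i$-moves, for one $i$, supported in disjoint open cubes of side $\delta$.

**Lemma 9.** Let $F$ be a $1$-move supported in $(-L,L)^n$, and let $0<\delta<1$. There is a finite union $\Gamma$ of disjoint segments parallel to the $x_1$-axis with the following property. For every neighborhood $U$ of $\Gamma$, the map $F$ is a product of at most $C$ factors, each of which is either

1. a $\delta$-fine move whose cubes lie in $[-L-1,L+1]^n$, or
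2. an element $F'\in\mathrm{Diff}_c(U)$ with $\|F'\|\le C$.

*Proof.* Write $x=(x_1,y)$. Cover $\mathbb R^{n-1}$ by the open cubes of the $2^{n-1}$ grids of mesh $\delta$ with shifts in $\{0,\delta/2\}^{n-1}$. Let $\Gamma$ be the union of the segments $[-L,L]\times\{c\}$, over the centers $c$ of the cubes that meet $[-L,L]^{n-1}$.

Take a partition of unity $\chi_j(y)$, with $\chi_j$ supported in the open cubes of the $j$th grid, and put
$$
F_j(x)=x+(\chi_1+\dots+\chi_j)(y)\,(F(x)-x).
$$
Then $F$ is the product of the $1$-moves $H_j=F_jF_{j-1}^{-1}$. The support of $H_j$ lies in a union of tubes $[-L,L]\times q'$, where $q'$ is a closed concentric subcube of a cube $q$ of the $j$th grid.

Fix $j$. On the $x_1$-axis take two grids of mesh $\delta$, shifted by $\delta/2$. The closed middle halves $J'$ of their open intervals $J$ cover the axis. For each $J$ meeting $[-L,L]$ and each $q$ with center $c$, choose $\chi\ge0$ compactly supported in $J\times q$ and equal to one on $J'\times q'$. For each of the two grids and each $i\ge2$, run the fields $-\chi(x)(x_i-c_i)\partial_i$ simultaneously for time $T$.

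This gives $2(n-1)$ fine moves. They preserve $x_1$ and never increase any $|x_i-c_i|$. Their product $h$ contracts each tube toward its core by a factor of at least $e^{T}$. For large $T$, the map $F'=hH_jh^{-1}$ therefore belongs to $\mathrm{Diff}_c(U)$, and $\|F'\|\le4n$. Now substitute $H_j=h^{-1}F'h$. ∎

**Lemma 10.** Let $X$ be a closed connected Riemannian manifold with finite fundamental group, let $x_0\in X$, and let $\epsilon>0$. There is $N$ such that every path $\gamma$ admits a chain of paths $\gamma_0\equiv x_0,\gamma_1,\dots,\gamma_N=\gamma$ in which consecutive terms are uniformly $\epsilon$-close. If $\gamma$ is smooth, all terms can be taken smooth.

*Proof.* Passing to the compact universal cover, assume that $X$ is simply connected. Fix a sufficiently fine finite net. Every path is $\epsilon/2$-close to a broken geodesic with vertices in the net. Up to affine reparametrization, its pieces come from a finite list that includes the constant paths at net points.

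Fix a path from each net point to $x_0$. For each piece in the list, fix a homotopy to $x_0$ that moves its ends along these paths. These homotopies fit together along any broken geodesic. Since there are finitely many, they have a common modulus of continuity in the homotopy parameter. Sampling that parameter gives the chain, and its intermediate terms can be smoothed. ∎

### A.2. Factorization in a chart

**Lemma 11.** For every $\Phi\in G_n$ there is $\delta\in(0,1)$ such that $\|\Phi h\Phi^{-1}\|\le C$ for all $\delta$-fine moves $h$.

*Proof.* Every matrix with positive determinant is a product of at most $C$ such matrices that each differ from $I$ in one row only. This follows from the singular value decomposition, compactness of $SO(n)$, and the linear version of (M2).

Tile $\mathbb R^n$ by cubes $q$ of side $\rho$. Write $2q$ for the closed concentric double and $3q$ for the open concentric triple. Fix $q$, place the origin at its center, and write $\Phi^{-1}=\Phi^{-1}(0)+A\eta$ with $A=D\Phi^{-1}(0)$. For small $\rho$, uniformly in $q$, a cutoff of $\eta$ agrees with $\eta$ on $2q$ and satisfies (M2) in $3q$.

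Follow this cutoff by a contraction $x\mapsto\mu x$, and then by the factors of $A$. For small $\mu$, (M3) realizes all these maps on the relevant sets by at most $C$ moves in $3q$. We obtain $\Theta$ with $\|\Theta\|_{3q}\le C$ and $\Theta=H\Phi^{-1}$ on $2q$, where $H(x)=\mu(x-\Phi^{-1}(0))$.

If $h_q$ is a move with $\Phi(\operatorname{supp}h_q)\subset2q$, then
$$
\Phi h_q\Phi^{-1}=\Theta^{-1}(Hh_qH^{-1})\Theta,
$$
and the middle factor is a move supported in $3q$. For small $\delta$, every $\delta$-fine move is a product of commuting moves $h_q$ of this kind. The cubes $3q$ fall into $3^n$ families of disjoint cubes, so (M1) finishes the proof. ∎

**Lemma 12.** Let $n\ge3$, and let $\Gamma$ be a finite union of disjoint segments parallel to the $x_1$-axis. If $\Xi\in G_n$ fixes $\Gamma$ pointwise, then $\Xi$ agrees near $\Gamma$ with a map of norm at most $C$.

*Proof.* If $D\Xi=I$ on $\Gamma$, cut $\Xi$ off in a thin neighborhood of $\Gamma$ and use (M2). It therefore suffices to find a map of bounded norm that fixes $\Gamma$ and has derivative $D\Xi$ along it. By (M1), we may treat each segment in its own box, and assume that $\Gamma=\{te_1:1\le t\le2\}$.

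The Gram–Schmidt process gives $D\Xi(te_1)=R(t)T(t)$, where $R(t)\in SO(n)$, the matrix $T(t)$ is upper triangular with positive diagonal, and both fix $e_1$. We have $T=T_n\cdots T_1$, where $T_i$ has the $i$th row of $T$ and otherwise equals $I$. The map $x\mapsto T_i(x_1)x$ fixes $\Gamma$ and has derivative $T_i$ there. By linear interpolation and (M3), it agrees near $\Gamma$ with a move.

The map $x\mapsto R(|x|)x$ on the shell $1\le|x|\le2$ fixes $\Gamma$ and has derivative $R$ there. Since $\pi_1(SO(n))$ is finite, Lemma 10 writes $R$ as a product of at most $C$ smooth paths $R_j$ in a fixed small ball about $I$. Extend each $R_j$ within that ball to $[1/2,3]$, so that it equals $I$ near the ends.

Fix a finite atlas of boxes on $\mathbb S^{n-1}$. By smooth fragmentation [8, Proposition 3] and (M2), a rotation near $I$ is a product of a fixed number of moves in these charts. The moves depend smoothly on the rotation and are trivial at $I$. Applying this on every sphere $|x|=r$ writes $x\mapsto R_j(|x|)x$ as a bounded product of moves in fixed polar charts. Now use (M4). ∎

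**Proposition 13.** If $n\ge3$, then $\|h\|\le C$ for every $h\in G_n$.

*Proof.* We begin with a reduction. Suppose that, for every $\Phi\in G_p$ and every $\Gamma$ as in Lemma 12, some map of bounded norm agrees with $\Phi$ on $\Gamma$. We claim that the norm is then bounded on $G_p$.

By Lemma 8, it suffices to bound $\Phi F\Phi^{-1}$ for a $1$-move $F$. Take $\delta$ from Lemma 11 and then $\Gamma$ from Lemma 9. By the supposition and Lemma 12, a map $\Theta$ of bounded norm agrees with $\Phi$ on a neighborhood $U$ of $\Gamma$. Factor $F$ by Lemma 9 using this $U$. The conjugates of the fine factors are bounded by Lemma 11, and the other factors satisfy $\Phi F'\Phi^{-1}=\Theta F'\Theta^{-1}$. This proves the claim.

Let $\iota$ be the inclusion of $\Gamma$, and put $\gamma=\Phi\circ\iota$.

*The case $n\ge4$.* A generic map from $\Gamma$ to $\mathbb R^{n-1}$ is an embedding. After small perturbations of $\iota$ and $\gamma$, each map
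$$(\gamma_1,\dots,\gamma_{i-1},\iota_{i+1},\dots,\iota_n)$$
is therefore an embedding. By (M3), we can replace $\iota_i$ by $\gamma_i$ with one move, for $i=1,\dots,n$. The reduction applies with $p=n$.

The case $n=3$ takes four steps. We write $z=x_3$ and $w=x_1+\mathrm ix_2=re^{\mathrm i\theta}$.

*Step 1: isotopies preserving $z$.* Let $\Phi\in G_2$. Then $\iota$ and $\gamma$ have the same height function, which is constant on each segment. Choose an embedding $\zeta:\Gamma\to\mathbb R$ uniformly close to it. For both $\iota$ and $\gamma$, the first two coordinates embed the union of the segments of any one height. Hence one move changes the height function to $\zeta$. After that, the first two coordinates can be changed freely with two moves. By the reduction, the norm is bounded on $G_2$. By (M3), every isotopy of an arc that preserves $z$ has bounded cost.

*Step 2: isotopies preserving $\theta$.* Let $W=\{1<r<4,\ |z|<1\}$. An isotopy of an arc in $W$ that preserves $\theta$ extends to an ambient isotopy $\psi_s$ that preserves $\theta$ and has compact support in $W$. Fix $\chi:\mathbb S^1\to[0,1]$, equal to zero near $0$ and to one near $\pi$. Put $\psi'(x)=\psi_{\chi(\theta(x))}(x)$. Each of $\psi'$ and $\psi_1\psi'^{-1}$ belongs to the copy of $G_2$ in a fixed box with coordinates $(r,z,\theta)$. By Step 1, (M1) and (M4), the isotopy has bounded cost.

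*Step 3: any arc can be moved at bounded cost into $W$, with $\dot\theta>0$.* Perturb the arc so that $w\ne0$ and $z$ has finitely many critical points, all nondegenerate and interior. Rotate small neighborhoods of these points, preserving $z$, to make $\dot\theta>0$ there. Perturb again so that the immersion $(\theta,z)$ has only finitely many multiple points, all double and at distinct noncritical heights.

At each double point, call the point of the arc with larger $r$ *hidden*. Replace $\theta$ by $\theta+\alpha(z)$, choosing the derivative of $\alpha$ at these heights so that $\dot\theta>0$ at all hidden points. This changes neither the set of hidden times nor $\dot\theta$ at the critical times.

The set $\{\dot\theta\le0\}$ now has a compact neighborhood $N$ in $[0,1]$ containing no hidden or critical time. By compactness, there is $\epsilon\in(0,1)$ such that
$$
t\in N,\quad t'\ne t,\quad z(t')=z(t),\quad \mathrm{dist}(\theta(t'),\theta(t))\le2\epsilon
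\quad\Longrightarrow\quad r(t')>r(t). \tag{5}
$$
Choose finitely many smooth $\chi_k\ge0$ with $\dot\theta+\sum_k\chi_k>0$ and $0<\int\chi_k<\epsilon/2$. We can take them supported in intervals $I_k\subset N$ that cover no time more than twice. Choose closed intervals $J_k\subset I_k$ with disjoint images $z(J_k)$, and smooth $b_k\ge0$ supported inside $J_k$ with $\int b_k=\int\chi_k$. Perform three isotopies.

First, gradually add $\sum_k\int_0^t(\chi_k-b_k)$ to $\theta$. This function is supported in $N$ and has absolute value less than $\epsilon$. By (5), the arc stays embedded, and for $t\in N$ the radial segment from the arc to the $z$-axis meets no other point of the arc.

Second, decrease $r$ inside each $J_k$ until it equals $r_0$ near $\operatorname{supp}b_k$, where $r_0>0$ is smaller than all the original radii. The motion follows those radial segments, and different $J_k$ occupy different heights.

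Third, add $2\pi\int_0^tb_k/\int b_k$ to $\theta$ for each $k$. To do so, interpolate $w$ linearly. This takes place in $\{r\le r_0\}$, where there is no other strand at the same height.

Since $\int b_k<2\pi$, the final arc has $\dot\theta>0$. All three isotopies preserve $z$. An increasing change of $r$ and a rescaling of $z$ place the arc in $W$.

*Step 4: straightening.* Parametrize the arc by a real lift of $\theta$, as $(\theta,v(\theta))$ with $\theta\in[a,b]$ and $v=(r,z)$. We prolong it to an embedded arc in $W$. The half-plane $\theta=b$ meets the arc in finitely many points. During a very short interval of $\theta$, lead $v$ around these points to a height above the entire arc. Then let $z$ increase slowly for a further interval of length $b-a$, ending at $\theta=b'$.

The arcs
$$
\theta\mapsto(\theta,v(\theta+s)),\qquad \theta\in[a,b],\quad 0\le s\le b'-b,
$$
are rotated subarcs of the prolonged arc, so they are embedded. They form an isotopy that preserves $\theta$ and ends at an arc with $\dot z>0$. By Step 2, it has bounded cost.

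Any two parametrized arcs with $\dot z>0$ differ by five moves: two take each arc to the $z$-axis, and one matches the parametrizations. Hence any two arcs differ by a map of bounded norm. Apply this to an arc containing $\Gamma$ and to its image under $\Phi\in G_3$. The reduction completes the proof. ∎

### A.3. Reduction to arcs

**Proposition 14.** Let $n\ge3$, and let $X_1,\dots,X_N$ span every tangent space of $\mathcal M$. There is $\lambda>0$ such that every $\lambda$-local diffeomorphism is a product of flows $e^{aX_k}$, with $a\in C^\infty(\mathcal M)$, whose number is bounded in terms of $n$ and $N$ only.

*Proof.* Use the Riemannian metric dual to $\sum_kX_k\otimes X_k$, and write $B(x,r)$ for its balls. Then $|X_k|\le1$. By the Cauchy–Binet formula, at each point $x$ some $n$ of the fields have determinant at least $\binom Nn^{-1/2}$ in absolute value. Call them $X_1,\dots,X_n$, put $Q_r=(-r,r)^n$, and set
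$$
\varphi(y)=e^{\rho y_1X_1}\cdots e^{\rho y_nX_n}x,\qquad y\in Q_9.
$$
For small $\rho$, uniformly in $x$, this is a chart with
$$
B(x,2c\rho)\subset\varphi(Q_1),\qquad \varphi(Q_9)\subset B(x,\rho/c),
$$
where $c>0$ depends only on $n$ and $N$. In this chart, the fields $Y_j=\rho X_j$ converge smoothly to $\partial_j$ as $\rho\to0$.

Define $\varphi_j$ in the same way, but with the $j$th flow applied last. The map $T_j=\varphi^{-1}\varphi_j$ converges smoothly to the identity on $Q_8$ and carries $\partial_j$ to $Y_j$. Call $T_jhT_j^{-1}$ a *$Y_j$-move* if $h$ is a $j$-move supported in $Q_7$. By Lemma 8 and (M1), a $Y_j$-move is a product of six flows $e^{aY_j}$ with $a$ supported in $Q_9$.

A diffeomorphism $h$ supported in $Q_3$ and $C^1$-close to the identity is a product of $n$ such moves. Indeed, the implicit function theorem gives $C^1$-small times $\tau_j(y)$, vanishing off the support of $h$, such that following $Y_1,\dots,Y_n$ for these times takes $y$ to $h(y)$. Stopping after $Y_j$ defines a diffeomorphism $h_j$, and $h_jh_{j-1}^{-1}$ is a $Y_j$-move.

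For small $\rho$, this applies to a cutoff $\tilde T_j$ of $T_j$ that is supported in $Q_3$ and equals $T_j$ on $Q_1$. A $j$-move $h$ supported in $Q_1$ equals $\tilde T_j^{-1}(T_jhT_j^{-1})\tilde T_j$, so it is a product of $6(2n+1)$ flows. By Proposition 13, every element of $\mathrm{Diff}_c(\varphi(Q_1))$ is a product of at most $C$ flows $e^{aX_k}$ with $a$ supported in $B(x,\rho/c)$.

Take a maximal $c\rho$-separated set $\{x_\alpha\}$. For small $\rho$, volume comparison splits the balls $B(x_\alpha,\rho/c)$ into families of disjoint balls, with the number of families bounded in terms of $n$ and $c$. Choose $\lambda$ so that each set of diameter less than $\lambda$ lies in some $B(x_\alpha,2c\rho)$. Group the commuting pieces of a $\lambda$-local diffeomorphism according to $\alpha$, and factor each group as above. Within each family, run the factorizations simultaneously as in (M1), at the cost of a factor $N$. ∎

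**Proposition 15.** Let $n\ge3$, and let $\ell$ be word length with respect to a symmetric subset of $\mathrm{Diff}_0(\mathcal M)$. Suppose that there are $\lambda>0$ and $k$ such that

1. every $\lambda$-local diffeomorphism has length at most $k$, and
2. every arc is mapped to a set of diameter less than $\lambda$ by some $\Theta$ with $\ell(\Theta)\le k$.

Then $\ell\le Ck$ on $\mathrm{Diff}_c(B)$ for every open $B\subset\mathcal M$ diffeomorphic to $\mathbb R^n$. If $n\ne4$, then $\ell\le Ck\,\nu(\mathcal M)$ on $\mathrm{Diff}_0(\mathcal M)$.

*Proof.* By Lemma 8 and Theorem 4(3), it suffices to show that $\ell(\varphi F\varphi^{-1})\le Ck$ for every embedding $\varphi:\mathbb R^n\to\mathcal M$ and every $1$-move $F$.

Apply Lemma 9 with $\delta$ so small that $\varphi$ carries the fine factors to $\lambda$-local diffeomorphisms. The disjoint arcs of $\varphi(\Gamma)$ can be joined into one arc. Shrink it by a map $\Theta$ with $\ell(\Theta)\le k$, and then choose $U$ so that $\Theta\varphi(U)$ has diameter less than $\lambda$. Each remaining factor $\varphi F'\varphi^{-1}$ has the form $\Theta^{-1}h\Theta$, where $h$ is $\lambda$-local. Its length is at most $3k$. ∎

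### A.4. Steering with the control system

A smooth function is *flat* at a point if it and all its derivatives vanish there.

**Lemma 16.** There are horizontal fields $f_k,f_k'$, for $1\le k\le2n$, such that the fields $(e^{-f_k})_*f_k'$ span every tangent space.

*Proof.* For a vector field $f$, put $h_f(x,\xi)=\langle\xi,f(x)\rangle$ on $T^*\mathcal M$. Let $\hat f$ be the cotangent lift of $f$, so that $\hat fh_g=h_{[f,g]}$. Fix a unit covector $\zeta_0=(x,\xi)$. We first find a horizontal $f$ and an index $i$ such that
$$
t\mapsto h_{g_i}(e^{t\hat f}\zeta_0)=\langle\xi,((e^{-tf})_*g_i)(x)\rangle \tag{6}
$$
is not flat at zero.

By Assumption 2, some $h=h_{g_j}$ satisfies $\hat g_{i_1}\cdots\hat g_{i_r}h(\zeta_0)\ne0$ for suitable indices. If $r=0$, there is nothing to prove. Otherwise, for positive integers $a_l$, solve
$$\dot\zeta=\sum_{l=1}^r\epsilon_lt^{a_l-1}\hat g_{i_l}(\zeta),\qquad\zeta(0)=\zeta_0.$$
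Iterated integration shows that the Taylor coefficient of $\epsilon_1\cdots\epsilon_r$ in $h(\zeta(t))$ is
$$
t^{a_1+\dots+a_r}\sum_{\pi\in S_r}
\frac{\hat g_{i_{\pi(1)}}\cdots\hat g_{i_{\pi(r)}}h(\zeta_0)}{\prod_{l=1}^r(a_{\pi(1)}+\dots+a_{\pi(l)})}.
$$
For $a_l=b^l$ with $b$ large, the identity permutation dominates, and the sum is nonzero. Thus some polynomial control $u(t)$ makes $h(\zeta(t))$ nonflat, where $\dot\zeta=\sum_iu_i(t)\hat g_i(\zeta)$.

Adding a small constant to $u$ preserves this property and lets us assume that the projected curve $x(t)$ has $\dot x(0)\ne0$. Choose $v_i\in C^\infty(\mathcal M)$ with $v_i(x(t))=u_i(t)$ for small $|t|$, and put $f=\sum_iv_ig_i$. The field $\hat f$ differs from $\sum_iv_i\hat g_i$ by a sum of smooth fields multiplied by the functions $h_{g_i}$. If all the functions (6) were flat, Gronwall's inequality would show that $e^{t\hat f}\zeta_0$ and $\zeta(t)$ agree to infinite order. Then $h(\zeta(t))$ would be flat, a contradiction.

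Nonflatness is an open condition, and the unit cotangent bundle $S^*\mathcal M$ is compact. Hence there are a finite-dimensional space $V$ of horizontal fields and a neighborhood $P$ of zero in $V^2$ such that
$$
\phi(\zeta,p)=\langle\xi,((e^{-f})_*f')(x)\rangle,\qquad \zeta=(x,\xi),\quad p=(f,f'),
$$
is nowhere flat in $p$ on $S^*\mathcal M\times P$. At each zero of $\phi$, some derivative $\partial_p^\alpha\phi$ vanishes and has nonzero $p$-gradient. Therefore the set
$$
\{(\zeta,p_1,\dots,p_{2n}):\ \phi(\zeta,p_k)=0\text{ for all }k\}
$$
lies in a countable union of submanifolds of codimension $2n$. Since $\dim S^*\mathcal M=2n-1$, its projection to $P^{2n}$ has measure zero. Any point outside this projection gives the required fields. ∎

In the last two lemmas we use the following observation. A sufficiently $C^1$-small perturbation of an arc is realized by two $\lambda$-local diffeomorphisms. Indeed, a partition of unity on $[0,1]$ splits it into two perturbations, each supported in disjoint short intervals, and isotopy extension applies to each.

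**Lemma 17.** Let $n\ge3$ and $\lambda>0$. Every arc $\gamma$ is carried onto a horizontal arc by a product of six $\lambda$-local diffeomorphisms.

*Proof.* Divide $\gamma$ into short pieces, each lying in an open set of diameter less than $\lambda$ on which some $g_i$ does not vanish. Fix one such field for each piece.

By Assumption 2, the points where the $g_i$ span at least a plane are dense. Near each division point, including the two ends, choose a short horizontal arc whose tangent is not a multiple of any $g_i$. One local diffeomorphism carries the germs of $\gamma$ at the division points into these arcs. Since $n\ge3$, a small perturbation, fixed near the division points, then makes each piece nowhere tangent to its chosen field.

We can now choose disjoint thin boxes $[0,1]\times[-1,1]^{n-1}$ of diameter less than $\lambda$, one for each piece, with these properties:

- each box meets $\gamma$ exactly in its core $[0,1]\times\{0\}$;
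- in each box, $\partial_n$ is a constant multiple of the chosen field;
- $\gamma$ is horizontal outside the boxes and near the ends of each core.

Work in one box. The fields $g_i-(g_i)^n\partial_n$ are horizontal and preserve the height $x_n$. Together with $\partial_n$, they are bracket generating. Let $Y_{i,s}$ be their restrictions to height $s\in(-1,1)$, regarded as fields on the open $(n-1)$-dimensional base. By Theorem 4(1), the family $\{Y_{i,s}\}$ is transitive.

Let $c_0$ and $c_L$ be disjoint horizontal initial and final segments of the core. Join them in the base by integral curves $c_l$ of fields $Y_{i_l,s_l}$, for $0<l<L$, with the endpoint a submersion in the durations. By the implicit function theorem, we may make the heights $s_l$ distinct and nonzero. After discarding full periods and constant curves, each $c_l$ is embedded.

Erase loops as follows. Follow $c_0$ to its first point that lies on a later curve, switch to the last curve through that point, and repeat. The result is an embedded path $c$ across the base. Lift each piece to its own height, and join consecutive pieces by segments parallel to $\partial_n$. This gives an embedded, piecewise horizontal curve whose corners are right angles in the box coordinates. It is unknotted in the box. For $n\ge4$ every arc is unknotted. For $n=3$ it is a staircase over the embedded planar path $c$, so it has a projection without crossings.

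Replace every core in this way, and smooth the controls of the resulting curve by convex interpolation in very short intervals around the corners. The new trajectory $\beta$ is uniformly close to the old one, and smoothly close away from the corners. Near each corner, one linear function of the coordinates increases strictly along both curves. Hence $\beta$ is a horizontal arc and is still unknotted in each box.

A small perturbation makes $\gamma$ agree with $\beta$ outside the boxes and near their end faces. In each box we then have two unknotted arcs that agree near the boundary. They differ by an isotopy supported in the interior, so one more local diffeomorphism carries $\gamma$ onto $\beta$. The total is $1+2+2+1=6$. ∎

**Lemma 18.** Let $n\ge4$. Let $\alpha$ be an arc, $g$ a smooth vector field, $\tau:[0,1]\to\mathbb R$ continuous, and $\lambda,\epsilon>0$. There are $\lambda$-local diffeomorphisms $h_1,h_2$ and $u\in C^\infty(\mathcal M)$ such that
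$$
|e^{ug}h_2h_1\alpha(t)-e^{\tau(t)g}\alpha(t)|<\epsilon\qquad\text{for all }t.
$$

*Proof.* The set $\{(y,e^{sg}y):y\in\mathcal M,\ s\in\mathbb R\}$ lies in a countable union of submanifolds of $\mathcal M^2$ of codimension at least $n-1\ge3$. The pairs $t\ne t'$ form a two-dimensional set. By multijet transversality, an arbitrarily small perturbation $\tilde\alpha=h_2h_1\alpha$ therefore has distinct points on distinct orbits of $g$.

On the compact set
$$Z=\{e^{sg}\tilde\alpha(t):t\in[0,1],\ |s|\le\max|\tau|+1\},$$
the function $e^{sg}\tilde\alpha(t)\mapsto\tau(t)$ is well defined. It is continuous, because $Z$ is a quotient of the compact parameter rectangle. Choose $u\in C^\infty(\mathcal M)$ within $\eta<1$ of this function on $Z$.

The trajectory of $ug$ from $\tilde\alpha(t)$ has the form $e^{s(\cdot)g}\tilde\alpha(t)$, with $s(0)=0$ and $|\dot s-\tau(t)|\le\eta$ up to time one. Hence $|s(1)-\tau(t)|\le\eta$. Taking the perturbation and $\eta$ small proves the lemma. ∎
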